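# A Note on the Undecidability of Isotone Complementary Maps in the Two-Parameter Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that no algorithm decides whether the problem $w=Mz+q+\alpha p+\beta r$, $w\ge0$, $z\ge0$, $w^Tz=0$, with parameters $\alpha,\beta\ge0$, has an isotone complementary map, that is, a choice of solutions $z(\alpha,\beta)$ nondecreasing in both parameters. This holds for one fixed symmetric positive semidefinite matrix $M$ with positive integer entries and fixed $p$ and $r$. The only input is a rational vector $q>0$. We also construct a problem of this kind that has isotone complementary maps but no computable one. Within the class of $L_*$-matrices, which contains ours, the question is decidable if $q=0$, if there is only one parameter, or if $M$ is a P-matrix.

**Keywords.** Parametric linear complementarity problem; isotone complementary maps; positive semidefinite matrices; undecidability

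## 1. Introduction

Let $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$. A complementary solution of the linear complementarity problem LCP$(q,M)$ is a pair $(w;z)$ with

$$w=Mz+q,\qquad w\ge0,\qquad z\ge0,\qquad w^Tz=0. \tag{1}$$

We also call $z$ itself a solution. Replacing $q$ by $q+\sum_{i=1}^d\alpha_ip^i$, where $\alpha\in\mathbb R^d_+$, gives the parametric problem PLCP$(q+\sum\alpha_ip^i,M)$. Let $T$ be the set of $\alpha\in\mathbb R_+^d$ at which it is solvable. A *complementary map* assigns a solution $z(\alpha)$ to each $\alpha\in T$. The map is *isotone* iff $\alpha\le\alpha'$ implies $z(\alpha)\le z(\alpha')$.

Maier [14] raised the question of isotonicity for $d=1$ and $q>0$ in connection with elastoplastic structures, where $\alpha$ is a load factor and a decrease in $z$ means local unloading. With several loads, an isotone map is a response that depends only on the current loads and never unloads while they increase. Cottle obtained the basic result.

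**Theorem 1.1.** (Cottle [4]) Let $M$ be a P-matrix. The unique complementary map of the PLCP$(q+\alpha p,M)$ is isotone for all $q\ge0$ and all $p$ iff the off-diagonal entries of $M$ are nonpositive.

Megiddo [15] extended Cottle's analysis to a broader class of matrices. When solutions are not unique there are two notions of isotonicity. Kaneko [11] and Danao [6] state them for $d=1$, and we use them for every $d$.

**Definition 1.1.** A PLCP *has an isotone complementary map* iff at least one of its complementary maps is isotone.

**Definition 1.2.** A PLCP *has isotone complementary solutions* iff all of its complementary maps are isotone.

The second notion is very restrictive at $q=0$.

**Theorem 1.2.** (Danao [6]) A matrix $M$ is a P-matrix iff, for each $p$, all complementary maps of the PLCP$(0+\alpha p,M)$ are isotone.

Danao concluded that $q=0$ must be excluded if one is to get beyond P-matrices. He showed by a singular symmetric positive semidefinite example that new cases then appear, and he continued their study in [7]. These results use Definition 1.2. This raises the question of how far such finite criteria extend under Definition 1.1, where one is free to choose among the solutions.

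This paper shows that, for singular symmetric positive semidefinite matrices and $q>0$, they stop at two parameters. Theorem 3.1 encodes an arbitrary recursively enumerable set in the question whether an isotone complementary map exists, with $M$ and both directions fixed and $q$ moving on a segment. Theorem 3.2 gives a problem whose isotone complementary maps exist but are all noncomputable. In particular, none is piecewise affine with finitely many polyhedral pieces. Theorem 3.3 shows that, among $L_*$-matrices, undecidability requires $q\ne0$, at least two parameters, and a matrix that is not a P-matrix.

Other questions about multiparametric problems of this type are better behaved. Columbano, Fukuda and Jones [2] compute piecewise affine solution maps for sufficient matrices. Han and Pang [10] study the existence of continuous selections. Biefel and Schmidt [1] find affine solution rules in polynomial time when $M$ is positive semidefinite. The closest lower bounds we know are the NP-hardness of computing the Lipschitz constant of a parametric quadratic program (Li, Liu and You [12]) and the undecidability of stability in linear model predictive control (Löfberg [13]). The latter concerns the iterates of a solution map, whereas our question involves no iteration.

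Our proof starts from the standard coding of register contents by prime powers (Minsky [16]; Conway [3]) and describes computations by rules about sets of integers (compare Downey [8]). The new steps, Lemmas 3.2–3.4, turn such rules into linear inequalities between Lipschitz functions and then enforce these inequalities by isotonicity alone.

## 2. Further Definitions and Previous Results

We write $x_+=\max(x,0)$, coordinatewise for vectors, and $\mathbf 1$ for a vector of ones. For $J\subseteq\{1,\dots,n\}$, the *complementary cone* $\Gamma_J$ consists of the vectors $w-Mz$ with $w,z\ge0$, $w_j=0$ for $j\in J$, and $z_j=0$ for $j\notin J$. It is closed and convex.

A *P-matrix* has positive principal minors. An *$L_*$-matrix* is a matrix $M$ such that each $0\neq z\ge0$ has an index $j$ with $z_j>0$ and $(Mz)_j>0$. Every matrix with positive entries is an $L_*$-matrix.

A function on $\mathbb R^2_+$ is *admissible* iff it is nonnegative and isotone. It is *computable* iff an algorithm approximates its value at any given rational point to any given accuracy.

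A *register machine* has finitely many registers holding nonnegative integers and a finite numbered list of instructions of three types:

- halt;
- add 1 to register $i$ and go to instruction $j'$;
- if register $i$ is positive, subtract 1 from it and go to $j'$, and otherwise go to $j''$.

We rely on four known results.

**Theorem 2.1.** (Eaves [9]; Cottle, Pang and Stone [5]) For an $L_*$-matrix $M$, the solution set of every LCP$(q,M)$ is nonempty and compact. For a P-matrix it is a single point. For a symmetric positive semidefinite matrix it is the set of minimizers of $\frac12z^TMz+q^Tz$ over $z\ge0$.

**Theorem 2.2.** (Minsky [16]) For each recursively enumerable set $S\subseteq\{0,1,2,\dots\}$ there is a register machine which, started at instruction 1 with $k$ in its first register and 0 in the others, halts iff $k\in S$.

**Theorem 2.3.** (Kleene; see Rogers [17]) There are disjoint recursively enumerable sets $S_1,S_2$ such that no recursive set contains $S_1$ and is disjoint from $S_2$.

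**Theorem 2.4.** (Tarski [18]) The first-order theory of the ordered field $\mathbb R$ is decidable. A nonempty set defined by a first-order formula with rational coefficients contains a point with real algebraic coordinates.

## 3. The Main Results

A *rule system* is a finite list of conditions on sets $X_1,\dots,X_m$ of positive integers. Each condition is either a *fact* $N_0\in X_a$ or a *rule*

$$N\in X_a,\ \ \kappa N\in X_b\ \Longrightarrow\ \kappa'N\in X_c\qquad(N=1,2,\dots). \tag{2}$$

Here $\kappa,\kappa'\in\{1,\rho\}$ for a positive integer $\rho$, called the *multiplier* of the rule. Taking $b=a$ and $\kappa=1$ gives a rule with one premise. The *generated sets* are the smallest sets satisfying all the conditions. From now on $X_1,\dots,X_m$ denote these sets.

**Lemma 3.1.** If $S$ is recursively enumerable, then $\{2^k\mid k\in S\}$ is one of the sets generated by some rule system.

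**Proof.** Take the machine of Theorem 2.2. Assign distinct primes $\pi_1=2,\pi_2,\dots$ to its registers, and code the contents $k_1,k_2,\dots$ by $\prod\pi_i^{k_i}$.

The set $Y$ of all products of powers of given primes is generated by the fact $1\in Y$ and one rule $N\in Y\Rightarrow\pi N\in Y$ for each of those primes. In this way we generate the set $U$ of all codes, the set $U_i$ of codes not divisible by $\pi_i$, and $D=\{1,2,4,\dots\}$.

For each instruction $j$ introduce a set $Y_j$, with the following rules according to the type of the instruction:

$$\begin{array}{ll}
\text{halt:}& N\in U\Rightarrow N\in Y_j;\\
\text{add:}& N\in U,\ \pi_iN\in Y_{j'}\Rightarrow N\in Y_j;\\
\text{subtract:}& N\in Y_{j'}\Rightarrow \pi_iN\in Y_j,\quad\text{and}\quad N\in U_i,\ N\in Y_{j''}\Rightarrow N\in Y_j.
\end{array}$$

By induction on derivations, every element of $Y_j$ is a code from which the machine halts when started at instruction $j$. By induction on the length of the run, every such code lies in $Y_j$. The rule $N\in D,\ N\in Y_1\Rightarrow N\in X$ now generates the required set $X$. □

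Suppose that a rule system generates $D$ and two subsets $X_1,X_2$ of $D$. Adjoin a new last set $X_m$ with the rules

$$N\in X_1,\ N\in X_2\Rightarrow N\in X_m,\qquad\quad N\in D,\ 2N\in X_m\Rightarrow N\in X_m. \tag{3}$$

Then $1\notin X_m$ iff $X_1\cap X_2=\emptyset$. The next three lemmas express the condition $1\notin X_m$, for an arbitrary rule system, as the existence of an isotone complementary map.

Fix a rule system and an integer $R\ge2$ that is at least as large as every multiplier. For $0<\theta\le1$ put

$$\begin{aligned}
\varepsilon_\theta(x)&=2\min(x_+,|x-\theta|,1)=2x_+-4(x-\tfrac\theta2)_++4(x-\theta)_+-2(x-\theta-1)_+,\\
\eta(x)&=(\tfrac12-2|x-1|)_+=2(x-\tfrac34)_+-4(x-1)_++2(x-\tfrac54)_+.
\end{aligned}\tag{4}$$

Consider the following inequalities for real functions $f_a,g_a$, $a=1,\dots,m$:

$$f_a(x)\ge0,\quad f_a(x)-g_a(x)\ge0,\quad g_a(x)-f_a(x)\ge0\quad\text{for each }a, \tag{5a}$$

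$$\varepsilon_{1/N_0}(x)-f_a(x)\ge0\quad\text{for each fact }N_0\in X_a, \tag{5b}$$

$$R^3f_a(x)+R^3f_b(x/\kappa)-f_c(x/\kappa')\ge0\quad\text{for each rule (2)}, \tag{5c}$$

$$f_m(x)-\eta(x)\ge0. \tag{5d}$$

**Lemma 3.2.**

(a) If (5) holds for $0\le x\le1$, then the sets $Z_a=\{N\in\{1,2,\dots\}\mid f_a(1/N)=0\}$ satisfy all facts and rules, and $1\notin Z_m$. In particular, $X_a\subseteq Z_a$ and $1\notin X_m$.

(b) If $1\notin X_m$, then there are 2-Lipschitz functions $f_a=g_a$ on $\mathbb R$, equal to $0$ for $x\le0$ and to $\frac12$ for $x\ge2$, that satisfy (5) for all real $x$.

**Proof.** (a) The $f_a$ are nonnegative. The facts follow from (5b) at $x=1/N_0$, and the rules from (5c) at $x=1/N$. By (5d), $f_m(1)\ge\frac12$.

(b) Let $\delta_a(t)=\min(\frac12,\operatorname{dist}(t,X_a))$, with $\delta_a=\frac12$ if $X_a$ is empty. Put $\omega(x)=\min(x^2,1)$ and

$$f_a(x)=\omega(x)\,\delta_a(1/x)\quad(x>0),\qquad f_a(x)=0\quad(x\le0).$$

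Then $f_a$ is continuous, $0\le f_a\le\frac12$, and $f_a=\frac12$ on $[2,\infty)$. It is locally Lipschitz on $(0,\infty)$. Almost everywhere, $|f_a'(x)|\le x+1$ on $(0,1)$ and $|f_a'(x)|\le x^{-2}$ on $(1,\infty)$. Hence $f_a$ is 2-Lipschitz. Together with $f_a(1/N_0)=0$ this gives (5b), and together with $f_m(1)=\frac12$ it gives (5d).

Inequality (5c) is trivial for $x\le0$. For $x>0$ let $t=1/x$ and $\Delta=\delta_a(t)+\delta_b(\kappa t)$. We claim that

$$\delta_c(\kappa't)\le R\Delta .$$

This is clear if $\Delta\ge1/R$. Otherwise both terms of $\Delta$ are less than $\frac12$, so there are $N\in X_a$ and $N'\in X_b$ with $|t-N|=\delta_a(t)$ and $|\kappa t-N'|=\delta_b(\kappa t)$. Then $|\kappa N-N'|\le R\Delta<1$, whence $N'=\kappa N$. The rule gives $\kappa'N\in X_c$, so $\delta_c(\kappa't)\le\kappa'|t-N|\le R\Delta$. This proves the claim.

Since $\omega(x/\kappa')\le\omega(x)\le R^2\omega(x/\kappa)$, we obtain

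$$f_c(x/\kappa')\le R\,\omega(x)\Delta\le R^3f_a(x)+R^3f_b(x/\kappa).\qquad\square$$

We next move to the plane of the parameters. In (5c), write $g$ in place of $f$ wherever the argument is $x$. By (5a), this does not change the system. Every inequality of (5) then has the form

$$\sum_a\lambda_af_a(x/\rho)+\sum_a\mu_ag_a(x)+e(x/\rho)\ge0. \tag{6}$$

Here $\rho\in\{1,\dots,R\}$, with $\rho=1$ outside (5c). The coefficients are integers with $\sum|\lambda_a|+\sum|\mu_a|\le2R^3+1$, and $e$ is $0$, $\varepsilon_\theta$ or $-\eta$. In each case $e$ is 2-Lipschitz and $|e(x)|\le2\min(x_+,1)$. Set

$$L=4R^3+4,\qquad K=(3R+2)L.$$

Introduce unknown functions $F_a,G_a$ of $(\alpha,\beta)\in\mathbb R_+^2$. For each inequality (6), introduce one further unknown function $s$ and put

$$\begin{aligned}
\ell&=\rho(\alpha-1)+\beta-3,& h&=(\rho\alpha+\beta-1)_+-\ell_+,\\
\ell'&=2\rho(\alpha-1)+\beta-3,\qquad& W&=\textstyle\sum_a\lambda_aF_a+\sum_a\mu_aG_a+e(\alpha-1).
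\end{aligned}$$

Note that $h=\min\big((\rho\alpha+\beta-1)_+,\ \rho+2\big)$, and that $h$ is constant where $\ell\ge0$. Form the following pairs of functions, the first two for each $a$ and the last two for each inequality:

$$2(\alpha-1)_++F_a,\qquad 2(\alpha-1)_+-F_a, \tag{7a}$$

$$2(\beta-1)_++G_a,\qquad 2(\beta-1)_+-G_a, \tag{7b}$$

$$K\ell_++s,\qquad K\ell'_+-s, \tag{7c}$$

$$Kh+(W-s),\qquad Kh-(W-s). \tag{7d}$$

**Lemma 3.3.**

(a) If all the functions (7) are admissible, then

$$f_a(x)=F_a(1+x,0),\qquad g_a(x)=G_a(0,3-x)-G_a(0,3)$$

satisfy (5) for $0\le x\le1$.

(b) If $1\notin X_m$, then the unknown functions can be chosen so that all the functions (7) are admissible.

**Proof.** (a) If $\varphi+\psi$ and $\varphi-\psi$ are isotone and $\varphi$ takes equal values at two comparable points, then so does $\psi$. By (7a) and (7b), therefore, $F_a$ depends only on $\alpha$ and $G_a$ only on $\beta$. Nonnegativity in (7a) gives $F_a=0$ at $\alpha=1$.

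Fix an inequality (6) and $x\in[0,1]$. The points

$$Q_0=(1,3),\qquad Q_x=(1+x/\rho,\ 3-x)$$

lie on the line $\ell=0$, and both are below $(1+x/\rho,3)$ in the coordinatewise order. The function $h$ has the same value at these three points. By (7d), so does $W-s$.

Nonnegativity in (7c) gives $s(Q_x)\ge0$ and, because $\ell'(Q_0)=0$, also $s(Q_0)\le0$. Hence

$$W(Q_x)-W(Q_0)=s(Q_x)-s(Q_0)\ge0.$$

The left side is exactly the left side of (6).

(b) Take the $f_a$ of Lemma 3.2(b) and set

$$F_a=f_a(\alpha-1),\qquad G_a=f_a(3-\beta)-\tfrac12 .$$

These functions are 2-Lipschitz and vanish for $\alpha\le1$ and $\beta\le1$, respectively. So the functions (7a) and (7b) are admissible.

Fix an inequality (6) and write $\xi=\alpha-1$ and $x=3-\beta$. Then $\ell=\rho\xi-x$ and $\ell'=2\rho\xi-x$. The function

$$V=W-W(Q_0)=\sum_a\lambda_af_a(\xi)+\sum_a\mu_af_a(x)+e(\xi)$$

is $L$-Lipschitz in each variable and satisfies $|V|\le L(\xi_++x_+)$. By (6), $V\ge0$ on the line $\ell=0$. Consequently the two formulas

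$$s=V\ \text{ where }\ell\ge0,\qquad s=(V+3L\ell)_+\ \text{ where }\ell\le0$$

agree on that line. They define a function that is $(3R+1)L$-Lipschitz in each variable and nondecreasing in each variable on $\{\ell\le0\}$.

We claim that $s=0$ wherever $\ell'\le0$, that is, wherever $\rho\xi\le x/2$. If $x\le0$, then $\xi\le0$ and $V=0$, so either formula gives $s=0$. If $x>0$, then $\ell\le-x/2$ and $V\le3Lx/2$, so again $s=0$.

The four functions (7c), (7d) are continuous and vanish at the origin. It thus suffices to check that they are nondecreasing along horizontal and vertical segments in each of the regions below.

- The function $K\ell_++s$ equals $s$ on $\{\ell\le0\}$. On $\{\ell\ge0\}$ the slopes of $K\ell$ are at least $K$, which exceeds the Lipschitz constant of $s$.
- The function $K\ell'_+-s$ vanishes on $\{\ell'\le0\}$. On $\{\ell'\ge0\}$ the same slope comparison applies.
- The functions $Kh\pm(W-s)$ vanish on $\{\rho\alpha+\beta\le1\}$, since there $\alpha,\beta\le1$ and $\ell'<0$. On the strip $1\le\rho\alpha+\beta\le\rho+3$, the slopes of $Kh$ are at least $K$, while $W-s$ is $K$-Lipschitz in each variable. On $\{\ell\ge0\}$ both $h$ and $W-s$ are constant. □

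**Lemma 3.4.** Given a rule system, one can construct a symmetric positive semidefinite matrix $M$ with positive integer entries, integer vectors $p,r<0$, and a rational vector $q>0$ with the following properties.

(a) The PLCP$(q+\alpha p+\beta r,M)$ has an isotone complementary map iff $1\notin X_m$. Every such map has the functions (7), for some choice of the unknown functions, among its coordinates.

(b) If the number $N_0$ in one fact is varied, then $M,p,r$ stay fixed and $q=q^0+q^1/N_0$ with fixed rational vectors $q^0>0$ and $q^1\ge0$.

**Proof.** Expand each $e$ by (4). List the affine functions whose positive parts appear in (7), one for each occurrence, in a vector

$$l=\alpha l^1+\beta l^2-l^0 .$$

Here $l^1,l^2\ge0$ are integer vectors and $l^0>0$ is rational. Collect the unknown functions in a vector $u$. The list (7) is then

$$Cl_++Bu$$

for integer matrices $B$ and $C$. The number $\theta=1/N_0$ of a fact enters only through entries $1+\theta/2$, $1+\theta$ and $2+\theta$ of $l^0$.

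Put $\tau=R(\alpha+\beta)-1$. We use three properties of these data on $\mathbb R^2_+$.

1. $\mathbf 1^TB=0$, because the unknown functions cancel in each pair of (7).
2. $Cl_+\ge0$. The only entries that need checking are $Kh\pm e(\alpha-1)$, and $|e(\alpha-1)|\le2\min((\alpha-1)_+,1)\le2h$.
3. $l\le0$ wherever $\tau\le0$, since there $\alpha,\beta\le1$ and $\rho\alpha+\beta\le1$.

Let $\sigma=\mathbf 1^TCl_++\mathbf 1^Tl_+$. Choose a positive integer $\Lambda$, depending only on $C,l^1,l^2$, such that $\sigma$ is $\Lambda$-Lipschitz in each variable. By property 3, $\sigma$ vanishes where $\tau\le0$. Hence $\Lambda\tau_+-\sigma$ is admissible.

Let $A$ be an integer matrix whose kernel is the range of $B$. Take variables $z=(y,v,v_0)$, where $y$ has one coordinate for each function in (7), $v$ has the size of $l$, and $v_0$ is a scalar. For a positive integer $\gamma$ define

$$\Phi(z)=\|A(y-Cv)\|^2+\|v-l\|^2+\gamma(\mathbf 1^Tz-\Lambda\tau)^2 .$$

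Up to a term independent of $z$, we have $\frac12\Phi=\frac12z^TMz+(q+\alpha p+\beta r)^Tz$, where

$$M=H^TH+\gamma\mathbf 1\mathbf 1^T,\qquad H=\begin{bmatrix}A&-AC&0\\0&I&0\end{bmatrix},$$

$$q=(0,l^0,0)+\gamma\Lambda\mathbf 1,\qquad p=-(0,l^1,0)-\gamma\Lambda R\,\mathbf 1,\qquad r=-(0,l^2,0)-\gamma\Lambda R\,\mathbf 1 .$$

Choose $\gamma$ so large that all entries of $M$ are positive. The data have the required form, and (b) holds.

By Theorem 2.1, the solutions at $(\alpha,\beta)$ are the minimizers of $\Phi$ over $z\ge0$. On this orthant the three terms of $\Phi$ are at least $0$, $\|(-l)_+\|^2$ and $\gamma\Lambda^2((-\tau)_+)^2$. Equality holds, respectively, iff

$$y-Cv\in\operatorname{range}B,\qquad v=l_+,\qquad \mathbf 1^Tz=\Lambda\tau_+ .$$

The point $(Cl_+,\,l_+,\,\Lambda\tau_+-\sigma)$ meets all three conditions, and it is nonnegative by property 2 and the choice of $\Lambda$. Using property 1, we conclude that the solution set is exactly

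$$\big\{(Cl_++Bu,\ l_+,\ \Lambda\tau_+-\sigma)\ \big|\ Cl_++Bu\ge0\big\}. \tag{8}$$

The last two blocks in (8) are isotone. Thus the isotone complementary maps are precisely the maps obtained from functions $u$ that make all the functions (7) admissible. By Lemmas 3.2(a) and 3.3, such $u$ exists iff $1\notin X_m$. □

**Theorem 3.1.** For every recursively enumerable set $S\subseteq\{0,1,2,\dots\}$ there are a symmetric positive semidefinite matrix $M$ with positive integer entries, integer vectors $p,r<0$, and rational vectors $q^0>0$, $q^1\ge0$ such that, for $k=0,1,2,\dots$, the

$$\text{PLCP}(q^0+2^{-k}q^1+\alpha p+\beta r,\ M)$$

has an isotone complementary map iff $k\notin S$. In particular, there are fixed $M,p,r$ of this kind for which no algorithm decides, given a rational $q>0$, whether an isotone complementary map exists.

**Proof.** Use the system of Lemma 3.1 to generate $D$ and $X_1=\{2^i\mid i\in S\}$. Add a new set $X_2$ with the single fact $2^k\in X_2$, and adjoin $X_m$ with the rules (3). Then $1\notin X_m$ iff $k\notin S$. Apply Lemma 3.4, varying $N_0=2^k$. For the last assertion let $S$ be the halting set. □

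**Remark 3.1.** The obstruction cannot be seen on any single loading path. In every problem built in Lemma 3.4, solutions can be chosen isotonically along each continuous nondecreasing path from the origin.

To see this, take $F_a=G_a=0$, so that $W=e(\alpha-1)$. For each inequality let $s=0$ until the path meets $\ell=0$, say at $Q$, and let $s=W-W(Q)$ afterwards. Where $\ell\ge0\ge\ell'$ we have $\alpha\le1$, and hence $s=0$. The three checks ending the proof of Lemma 3.3 now apply along the path.

**Theorem 3.2.** There are a symmetric positive semidefinite matrix $M$ with positive integer entries, integer vectors $p,r<0$, and a rational $q>0$ such that the PLCP$(q+\alpha p+\beta r,M)$ has an isotone complementary map, but none that is computable and none that is semialgebraic.

**Proof.** Take $S_1,S_2$ from Theorem 2.3. Two disjoint copies of the construction in Lemma 3.1 generate $X_i=\{2^k\mid k\in S_i\}$ for $i=1,2$. Adjoin (3) and apply Lemma 3.4. Since $X_1\cap X_2=\emptyset$, an isotone complementary map exists.

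Suppose that one such map is computable. Each $F_a$ is half the difference of the two coordinates (7a). So the numbers $f_a(2^{-k})=F_a(1+2^{-k},0)$ can be approximated to any accuracy, uniformly in $k$.

By Lemmas 3.3(a) and 3.2(a), the zero sets $Z_a$ contain the generated sets and satisfy the rules (3), and $1\notin Z_m$. If $2^k$ belonged to $Z_1\cap Z_2$, these rules would put $2^k,2^{k-1},\dots,1$ in $Z_m$. Hence at least one of $f_1(2^{-k})$ and $f_2(2^{-k})$ is positive.

Given $k$, approximate these two numbers alternately, with increasing accuracy, until one is certified to be positive. Accept $k$ iff that number is $f_2(2^{-k})$. This procedure always stops. Since $f_i(2^{-k})=0$ for $k\in S_i$, it accepts all of $S_1$ and none of $S_2$, contrary to Theorem 2.3.

Finally, suppose that a semialgebraic isotone complementary map exists. Regard the real coefficients in a formula for its graph as variables. The statement that the formula defines an isotone complementary map is a first-order condition on these variables, with rational coefficients. By Theorem 2.4 it holds for some real algebraic values. The decision procedure of the same theorem then makes the resulting map computable, which is impossible. □

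The last theorem, whose proof is elementary, shows which features of Theorem 3.1 are essential.

**Theorem 3.3.** Let $M$ be an $L_*$-matrix. In the statements about algorithms, let all data be rational.

(a) For any $d$, the PLCP$(0+\sum_{i=1}^d\alpha_ip^i,M)$ has an isotone complementary map iff $p^1,\dots,p^d$ lie in a common complementary cone. In that case it has a linear one. In particular, existence is decidable for $q=0$.

(b) If a one-parameter PLCP$(q+\alpha p,M)$ has an isotone complementary map, then it has one that is affine on each of at most $n+1$ open intervals whose closures cover $[0,\infty)$. Existence is decidable for $d=1$.

(c) For any $d$ and $q$, it is decidable whether all complementary maps are isotone. Hence existence is decidable for P-matrices.

(d) For any $d$, the problems with no isotone complementary map form a recursively enumerable set.

**Proof.** By Theorem 2.1, $T=\mathbb R^d_+$.

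(a) If $p^i=w^i-Mz^i$ are representations in one cone $\Gamma_J$, then $\sum\alpha_iz^i$ is an isotone complementary map. Conversely, let $z$ be isotone and choose $\alpha^*$ so that the support $J$ of $z(\alpha^*)$ has maximum cardinality. Then $z(\alpha)$ has support $J$ for all $\alpha\ge\alpha^*$. Thus $\sum_j\alpha_j^*p^j+tp^i\in\Gamma_J$ for all $t\ge0$. Dividing by $t$ and letting $t\to\infty$ gives $p^i\in\Gamma_J$.

(b) The supports of an isotone map form a chain, so they divide $[0,\infty)$ into at most $n+1$ intervals. Let $(a,b)$ be the nonempty interior of one of them, with support $J$. The graph of $z$ over $(a,b)$ lies in the closed convex polyhedron

$$\Pi=\{(\alpha,z)\mid \alpha\ge a,\ \ z\ge z(a+),\ \ w=Mz+q+\alpha p\ge0,\ \ w_j=0\ (j\in J),\ \ z_j=0\ (j\notin J)\},$$

all of whose points give solutions. If $b<\infty$, replace this part of the graph by the open segment from $(a,z(a+))$ to $(b,z(b-))$. If $b=\infty$, then $\alpha$ is unbounded on $\Pi$, so $\Pi$ has a recession direction $(1,\zeta)$ with $\zeta\ge0$. In that case use $z(a+)+(\alpha-a)\zeta$.

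The modified map is complementary and isotone. It is described by a number of reals bounded in terms of $n$, so Theorem 2.4 decides its existence.

(c) All maps are isotone iff $z\le z'$ whenever $z,z'$ are solutions at distinct points $\alpha\le\alpha'$. This is a first-order sentence. A P-matrix has only one complementary map.

(d) The complementary maps form a product of compact sets, and each condition $z(\alpha)\le z(\alpha')$ is closed. By Tychonoff's theorem, no isotone map exists iff some finite set of parameter points admits no isotone choice of solutions. For each $j$, the existence of such a set with $j$ points is a first-order sentence. Test $j=1,2,\dots$ in turn. □

## 4. Conclusion

Theorems 3.1 and 3.3(d) determine the exact difficulty of the problem. For two parameters and rational data, with $M$ symmetric, positive semidefinite and entrywise positive, the existence of an isotone complementary map is $\Pi^0_1$-complete. That is, it is equivalent to the complement of the halting problem.

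The point $q=0$, singled out in [6], is again exceptional. There the question has the finite answer of Theorem 3.3(a). However, the substitution $z\mapsto t\,z(\alpha/t,\beta/t)$ shows that the answer at $q$ is the same as at $tq$ for every $t>0$. So the question is undecidable in every neighborhood of $q=0$. In the same way, it is decidable for the positive definite matrices $M+tI$, $t>0$, and undecidable for their limit $M$.

The source of the difficulty is visible in a small example. Let

$$M=\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad q=-p=\begin{bmatrix}4\\4\end{bmatrix},\qquad r=0 .$$

The solutions are the vectors $z\ge0$ with $z_1+z_2=4(\alpha-1)_+$. The isotone complementary maps are exactly the pairs $2(\alpha-1)_+\pm F(\alpha)$, where $F$ is any 2-Lipschitz function vanishing on $[0,1]$. A single degenerate complementary cone can thus carry an arbitrary Lipschitz function. A second parameter allows such functions to be compared at different arguments, and this suffices to simulate a machine.

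We have not tried to minimize the order or the nullity of $M$. The least nullity for which the problem is undecidable remains open.
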